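\documentclass[onecolumn,nofootinbib,secnumarabic,aps,prx]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,bbm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Learning Rules Realizable by Target-Clamped Contrastive Learning \\ in Resistive Networks with Monotone Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Nonlinear resistive networks can be trained by Target-Clamped Contrastive Learning (TCCL), in which each resistor compares its own voltage in a free and in a clamped state. Van Waarde, Scellier and Nguyen recently determined which functions such networks can \emph{represent} when all elements are monotone. We determine what they can \emph{learn}. A learning rule is a continuous map from sequences of samples to predictors. We prove that TCCL can implement a rule to arbitrary accuracy, over any finite number of bounded samples, if and only if three conditions hold: every predictor is monotone and shift-equivariant, shifting all potentials of a sample has no effect, and a correctly predicted sample is ignored. For one output and step sizes at most the inverse Lipschitz constant of the gradient, exactly one more condition appears: training on a sample never reverses the sign of its error. Only linear resistors need to be trained, and no amplifiers are used. As a consequence, a single network learns every monotone shift-equivariant target in a given voltage range, with a distribution-free generalization bound. For Boolean data in dual-rail form, we show that any learning algorithm is reproduced by a network whose size is linear in the size of its Boolean circuits and of the training set. The main tool is a realization theorem for the gradient field of the contrastive function.
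\end{abstract}

\maketitle

\section{Introduction}

Hardware that adjusts its own parameters offers a way to lower the energy cost of machine learning \cite{Momeni}, and resistive networks are among the simplest examples. Some nodes of the circuit are held at input potentials. The others settle at the minimizer of the total co-content \cite{Millar}, and the potentials of designated output nodes form the prediction. The conductances can be trained from local voltage measurements by Equilibrium Propagation \cite{EP,Kendall}, and a related rule has been demonstrated in the laboratory \cite{Dillavou}. This paper concerns Target-Clamped Contrastive Learning (TCCL) \cite{Movellan,Huijzer,WSN}, which compares the free state with the state in which the outputs are held at their targets.

The representational capacity of these circuits is well understood. Scellier and Mishra \cite{SM} proved that networks with diodes and amplifiers approximate all continuous functions. Van Waarde, Scellier and Nguyen \cite{WSN} proved that networks of monotone one-ports approximate exactly the functions that are monotone and shift-equivariant.

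Much less is known about learning. Without hidden nodes the contrastive function is convex, and TCCL converges for linear \cite{Huijzer} and nonlinear \cite{WSN} networks. The approximation theorems, however, use hidden nodes. In their presence, \cite{WSN} shows that TCCL on a single sample has a subsequence converging to a stationary point, which fits the sample if it lies in the interior of the parameter set. McGinnis, Li and Mori \cite{MLM} obtain local convergence of related rules in linear circuits. These results do not say whether a representable function can be learned from examples. Training on several samples and generalization are both left open in \cite{WSN}.

A circuit trained by TCCL turns a sequence of samples into a predictor, so it implements a learning rule. We therefore ask for learning the question that \cite{WSN} answers for representation: \emph{which learning rules can be implemented by running TCCL on a network of monotone one-ports?}

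Our first main contribution is a complete answer. Kirchhoff's laws and the form of the update impose three constraints on a rule, and we prove that there are no others (Theorem~\ref{t:main}). If there is one output and the step size is at most the inverse Lipschitz constant of the gradient, a fourth constraint appears, and the list is again complete (Theorem~\ref{t:small}). The approximation theorem of \cite{WSN} corresponds to rules that ignore their data. It follows that one network, from one initial condition, learns every monotone shift-equivariant target in a given range (Corollary~\ref{c:universal}).

Our second main contribution concerns size. On Boolean data, every learning algorithm is reproduced by TCCL with linear overhead in the number of branches (Theorem~\ref{t:efficient}). Networks of polynomial size can thus learn every class that is learnable in polynomial time.

The closest earlier results concern artificial neural networks. Finn and Levine \cite{FL} showed that one gradient step on a suitable deep network can approximate a permutation-invariant learning algorithm. Abbe and Sandon \cite{AS} showed that stochastic gradient descent can emulate polynomial-time learners on Boolean data, and Abbe et al.\ \cite{AKMSS} extended this to mini-batches. We take from these works the idea of storing samples in the parameters and decoding them with a fixed part of the model, and Theorem~\ref{t:efficient} is a physical counterpart of \cite{AS}. Two difficulties are new here. First, the loss cannot be chosen: it is a difference of two minima of the co-content of a reciprocal circuit. Second, the labels are real and the predictor must be right after every sample. The error that drives the storage of a sample can then be arbitrarily small, and training acts back on everything that the predictor reads. From \cite{SM,WSN} we take the separation of conductance scales, and from \cite{WSN} the smooth minimum and maximum gates.

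Section~\ref{sec:model} recalls the model. Section~\ref{sec:rules} states the two characterizations and proves necessity. Section~\ref{sec:landscape} shows how to realize a prescribed contrastive function. Sections~\ref{sec:one} and \ref{sec:small} prove sufficiency, Section~\ref{sec:efficient} treats network size, and Section~\ref{sec:conclusions} concludes. Three technical lemmas are proved in the appendices.

\section{Resistive networks and contrastive learning}
\label{sec:model}

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean and spectral norms, $\ones$ for a vector of ones, and $[T]=\{1,\dots,T\}$. Smooth means infinitely differentiable. Following \cite{GK}, we call $f:\R^n\to\R^m$ \emph{topical} if it is monotone for the entrywise order and shift-equivariant, meaning that $f(x+\alpha\ones)=f(x)+\alpha\ones$ for all $\alpha\in\R$. Each component of a topical function satisfies
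\begin{equation}
\label{cone}
\min_i (x'_i-x_i)\le f_o(x')-f_o(x)\le \max_i (x'_i-x_i).
\end{equation}

We use the model of \cite{WSN}. A \emph{network} is a connected graph with $n\ge1$ input nodes, $m\ge1$ output nodes and any number of hidden nodes. Branch $k$ has voltage $v_k$, co-content $\theta_kG_k(v_k)$ and current $\theta_kG_k'(v_k)$.

\begin{assumption}
\label{as:G}
Each $G_k$ is coercive and twice continuously differentiable, and $G_k''>0$.
\end{assumption}

As in \cite{WSN}, the minimum of $G_k$ need not be at zero, so a branch may contain a constant voltage offset. The parameters of $d$ branches are trainable. They form a vector $\theta$ in a compact box $\Theta\subset(0,\infty)^d$. The other branches have $\theta_k=1$; see Remark~\ref{r:all} for the case in which all branches are trained.

Let $W(\theta,x,y)$ be the minimum of the total co-content over the hidden potentials, for input potentials $x$ and output potentials $y$. The input-output map and the contrastive function of a sample $z=(x,y)$ are
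\begin{equation}
\label{FQ}
F(\theta,x):=\argmin_{y} W(\theta,x,y),\qquad Q(\theta;z):=W(\theta,x,y)-W(\theta,x,F(\theta,x)).
\end{equation}
One TCCL step with step size $\gamma>0$ is
\begin{equation}
\label{TCCL}
\theta\;\longmapsto\; P_\Theta\big(\theta-\gamma\nabla Q(\theta;z)\big),
\end{equation}
where $P_\Theta$ is the projection onto $\Theta$ and the gradient is with respect to $\theta$. The following facts are Lemma~2, Theorem~4, Proposition~12 and Lemma~18 of \cite{WSN}.

\begin{proposition}
\label{p:basic}
The minimizers above exist and are unique, $F$ is continuous in $\theta$, and $F(\theta,\cdot)$ is topical. The function $Q$ is twice continuously differentiable in $\theta$, and
\[
\frac{\partial Q}{\partial\theta_k}=G_k(v_k^c)-G_k(v_k^\ast),
\]
where $v^c$ and $v^\ast$ are the branch voltages with clamped and with free outputs. In particular, $\nabla Q(\theta;z)=0$ if $F(\theta,x)=y$, and $\nabla Q(\theta;z+\alpha\ones)=\nabla Q(\theta;z)$.
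\end{proposition}

By the implicit function theorem, $F$ and $\nabla^2Q$ are jointly continuous in the parameters and the potentials.

\section{The learning rules that TCCL can implement}
\label{sec:rules}

In Section~\ref{sec:problem} we formalize the problem. Section~\ref{sec:results} states the characterizations and some consequences, and Section~\ref{sec:necessity} proves their ``only if'' parts.

\subsection{Problem statement}
\label{sec:problem}

A \emph{history} is a finite, possibly empty, sequence $h=(z^1,\dots,z^t)$ of samples $z^i=(x^i,y^i)\in\R^n\times\R^m$. Its prefix of length $i$ is $h_i$, and juxtaposition denotes concatenation. A \emph{learning rule} $A$ assigns to each history a predictor $A[h]:\R^n\to\R^m$, in such a way that $(h,x)\mapsto A[h](x)$ is continuous for each length of $h$. The samples are arbitrary. They may be noisy, contradictory or chosen by an adversary.

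A \emph{learner} consists of a network, an initial parameter $\theta^0\in\Theta$, a step size $\gamma$ and an integer $K\ge1$. It processes the samples of $h$ in order, performing $K$ steps \eqref{TCCL} on each. We denote the resulting parameter by $\theta[h]$. The case $K=1$ is the usual stochastic form of TCCL. A large $K$ with a small $\gamma$ describes a circuit that adapts continuously while each sample is held for a fixed time.

\begin{definition}
\label{d:realizable}
A rule $A$ is \emph{realizable} if for all $T\ge 1$ and $R,\eps>0$ there is a learner with
\begin{equation}
\label{goal}
|F(\theta[h],x)-A[h](x)|\le\eps
\end{equation}
for all $|x|\le R$ and all histories $h$ of at most $T$ samples with $|z^i|\le R$. It is \emph{realizable with small steps} if the learner can always be chosen with $\gamma L\le1$, where $L$ is the maximum of $\|\nabla^2Q(\theta;z)\|$ over $\theta\in\Theta$ and $|z|\le R$.
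\end{definition}

\subsection{Main results}
\label{sec:results}

Consider the following conditions, required for all histories $h,h'$, all samples $z=(x,y)$ and all $\alpha\in\R$.
\begin{enumerate}[label=(C\arabic*)]
\item \label{C1} The predictor $A[h]$ is topical.
\item \label{C2} $A[h\,(z+\alpha\ones)\,h']=A[h\,z\,h']$.
\item \label{C3} If $A[h](x)=y$, then $A[h\,z\,h']=A[h\,h']$.
\item \label{C4} For $m=1$: $\big(y-A[h](x)\big)\big(y-A[h\,z](x)\big)\ge0$.
\end{enumerate}
In online learning, rules that satisfy \ref{C3} are called conservative \cite{Littlestone}. Condition \ref{C4} says that the prediction never overshoots the label.

\begin{theorem}
\label{t:main}
A learning rule is realizable if and only if it satisfies \ref{C1}--\ref{C3}. The learner can be chosen with $K=1$, and so that the trainable branches are linear resistors with conductances in $[\frac12,\frac32]$.
\end{theorem}

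Theorem~\ref{t:main} puts no bound on $\gamma L$. The next theorem covers step sizes inside the range $\gamma<2/L$ of the convergence results in \cite{Huijzer,WSN}.

\begin{theorem}
\label{t:small}
Let $m=1$. A learning rule is realizable with small steps if and only if it satisfies \ref{C1}--\ref{C4}. The trainable branches can again be linear resistors with conductances in $[\frac12,\frac32]$. For given $T,R,\eps$, one network, one $\theta^0$ and one $\gamma_0>0$ give \eqref{goal} with $\gamma=\gamma_0/K$ for all sufficiently large $K$.
\end{theorem}

\begin{example}
\label{ex:rules}
Let $m=1$ and $A[h](x)=x_1+b$, where $b$ starts at zero and each sample replaces $b$ by $b+\alpha(y-x_1-b)$. This rule is realizable for every constant $\alpha\in\R$, and realizable with small steps exactly when $\alpha\le1$. For $\alpha=-1$, training on a sample doubles its error, even though small steps never increase $Q$. The running average, which uses $\alpha=1/t$ on the $t$-th sample, violates \ref{C3} and is not realizable.
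\end{example}

The theorems show that the functions of \cite{WSN} can be learned as well as represented.

\begin{corollary}
\label{c:universal}
For all $T,R,\eps$ there is a learner with the following property. Let $g$ be any topical function with $|g(0)|\le R$, let $t\in[T]$, and let $h$ consist of samples $(x^i,g(x^i))$ with $|x^i|\le R$ for $i\in[t]$. Then
\[
|F(\theta[h],x)-g(x)|\le \eps+2\min_{i\in[t]}|x-x^i|\qquad\text{for all }|x|\le R.
\]
If $x^1,\dots,x^t,x$ are drawn independently from any one distribution on $[-R,R]^n$, the error exceeds $3\eps$ with probability at most $\lceil 2R/\eps\rceil^n/t$. One can take $K=1$, or use small steps if $m=1$.
\end{corollary}

\begin{proof}
Start from the predictor $x\mapsto x_1\ones$. For $z=(x,y)$, let $A[h\,z](x')_o$ be the projection of $A[h](x')_o$ onto the interval
\[
\big[\,y_o+\min_i(x'_i-x_i),\; y_o+\max_i(x'_i-x_i)\,\big].
\]
This is the median of three topical functions of $x'$, so \ref{C1} holds. The interval does not change when $z$ is shifted, which gives \ref{C2}. If $A[h](x)=y$, the predictor is unchanged by \eqref{cone}, which gives \ref{C3}. Finally, $A[h\,z](x)=y$ gives \ref{C4}.

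If $y=g(x)$, the interval contains $g_o(x')$ and has length at most $2|x'-x|$. Hence the error at $x'$ never increases, and it is at most $2|x'-x^i|$ after sample $i$. Now apply Theorem~\ref{t:main} or \ref{t:small} with radius $2R$. For the probability bound, cut $[-R,R]^n$ into $\lceil 2R/\eps\rceil^n$ cubes of side at most $\eps$. A cube of mass $p$ contains $x$ and no training input with probability $p(1-p)^t\le1/t$.
\end{proof}

\begin{remark}
\label{r:all}
The results remain true if every branch must be trained. Write each fixed co-content $G_k$ as $\theta_k(G_k/N)$ with $\theta_k^0=N$ and $\theta_k\in[N-1,N+1]$. As $N\to\infty$, the map $F$ and the first two derivatives of $Q$ converge uniformly to those of the original network, with zero derivatives in the new directions. Since only finitely many steps are taken, the predictions converge as well.
\end{remark}

\subsection{Necessity of the conditions}
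\label{sec:necessity}

By Proposition~\ref{p:basic}, the rule $h\mapsto F(\theta[h],\cdot)$ of any learner satisfies \ref{C1}--\ref{C3}. A realizable rule $A$ is a limit of such rules $A_N$, uniformly on compact sets, so it inherits \ref{C1} and \ref{C2}. Suppose that $A[h](x)=y$. Then $y_N:=A_N[h](x)$ tends to $y$, and $A_N[h\,(x,y_N)\,h']=A_N[h\,h']$. Passing to the limit gives \ref{C3}.

Now let $m=1$ and $\gamma L\le1$, and consider a step from $\theta$ to $\theta+\Delta$ with $\Delta\ne0$. The projection satisfies $\nabla Q(\theta;z)^\top\Delta\le-\|\Delta\|^2/\gamma$. Therefore
\[
\nabla Q(\theta+s\Delta;z)^\top\Delta\le\Big(sL-\frac1\gamma\Big)\|\Delta\|^2<0\qquad\text{for }0\le s<1.
\]
By Proposition~\ref{p:basic}, the error $y-F(\theta+s\Delta,x)$ is nonzero for these $s$. So in each step the error keeps its sign or becomes zero, and once it is zero the parameter stays fixed. This proves \ref{C4} for the learner on samples with $|z|\le R$, and the inequality passes to the limit.

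\section{Realization of contrastive functions}
\label{sec:landscape}

To prove sufficiency, we will design a loss function and then build a circuit whose contrastive function has almost the same gradient. This section provides the circuit. We use a parameter $\xi\in\R^d$, with $d\ge1$, that will be an affine function of the conductances.

\begin{definition}
Let $\Omega\subseteq\R^d$ be open. A function $q(\xi;x,y)=\sum_{o=1}^m q_o(\xi;x,y_o)$, with each $q_o$ smooth on $\Omega\times\R^n\times\R$, is an \emph{admissible landscape with output map $f$} if the currents $I_o:=\partial q_o/\partial y_o$ satisfy:
\begin{enumerate}[label=\roman*)]
\item $I_o(\xi;x+\alpha\ones,y_o+\alpha)=I_o(\xi;x,y_o)$, $\partial I_o/\partial x_i<0$ for all $i$, and $I_o(\xi;x,\cdot)$ maps onto $\R$;
\item $q_o=I_o=0$ at $y_o=f_o(\xi,x)$.
\end{enumerate}
\end{definition}

Apart from smoothness, nothing is assumed about the dependence on $\xi$.

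\begin{theorem}
\label{t:landscape}
Let $q$ be an admissible landscape with output map $f$, let $B\subset\Omega$ be a compact box, and let $R,\eps_0>0$. There are a network with $d$ trainable linear resistors and constants $r,c>0$ such that $\Theta:=\ones+rB\subseteq[\frac12,\frac32]^d$ and
\begin{equation}
\label{realize}
|F(\ones+r\xi,x)-f(\xi,x)|\le\eps_0,\qquad |c\,\nabla Q(\ones+r\xi;z)-\nabla_\xi q(\xi;z)|\le\eps_0
\end{equation}
for all $\xi\in B$ and all $z=(x,y)$ with $|z|\le R$.
\end{theorem}

With $\gamma=rc/K$, a TCCL step on this network takes the form
\begin{equation}
\label{step}
\xi\;\longmapsto\;P_B\Big(\xi-\frac1K\big(\nabla_\xi q(\xi;z)+\text{error}\big)\Big),\qquad|\text{error}|\le\eps_0.
\end{equation}

We prove Theorem~\ref{t:landscape} in Section~\ref{sec:prooflandscape}, after introducing the circuits in Section~\ref{sec:cascade} and an approximation lemma in Section~\ref{sec:C1}.

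\subsection{Cascades}
\label{sec:cascade}

A \emph{cascade} is a network made of three kinds of parts.

\emph{Dividers.} For each $k\in[d]$, two hidden nodes with potentials $u_k^+$ and $u_k^-$ are joined by a linear resistor of conductance $\theta_k$. They are joined to the first input by fixed branches with co-contents $\frac12(u_k^\pm-x_1\mp V)^2$, where $V>0$. Without a load,
\begin{equation}
\label{divider}
u_k^\pm=x_1\pm\frac{V}{1+2\theta_k}.
\end{equation}

\emph{Gates.} The remaining hidden nodes are numbered $1,\dots,\ell$. Each is joined to some inputs, divider nodes or earlier gates, with potentials $a_i$. Choose offsets $b_i\in\R$, weights $\pi_i>0$ with sum one, and $\lambda>0$. If $w$ is the potential of the gate and $v_i=w-a_i-b_i$, its branches have one of the co-contents
\[
\tfrac12\pi_iv_i^2,\qquad \pi_i\big(\tfrac1\lambda e^{-\lambda v_i}+v_i\big),\qquad \pi_i\big(\tfrac1\lambda e^{\lambda v_i}-v_i\big).
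\]
Without a load, $w$ is then respectively
\begin{equation}
\label{gates}
\sum_i\pi_i(a_i+b_i),\qquad \frac1\lambda\ln\sum_i\pi_ie^{\lambda(a_i+b_i)},\qquad -\frac1\lambda\ln\sum_i\pi_ie^{-\lambda(a_i+b_i)}.
\end{equation}
As $\lambda\to\infty$, the last two converge uniformly to the maximum and the minimum of the $a_i+b_i$. In all three cases the gradient with respect to $a$ is a probability vector.

\emph{Output branches.} Output branch $j$ joins an output node $o(j)$ to a gate and has a smooth co-content $G_j$ satisfying Assumption~\ref{as:G}. Every output has at least one such branch.

We also join consecutive inputs by fixed resistors. This makes the graph connected and affects neither $F$ nor $Q$.

Let $w_j(\theta,x)$ be the value that \eqref{divider} and \eqref{gates} assign to the gate of output branch $j$. Put $\hat W=\sum_jG_j(y_{o(j)}-w_j)$, and define $\hat F$ and $\hat Q$ from $\hat W$ as in \eqref{FQ}. Then
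\begin{equation}
\label{gradhat}
\nabla\hat Q=-\sum_j\big(G_j'(y_{o(j)}-w_j)-G_j'(\hat F_{o(j)}-w_j)\big)\nabla w_j .
\end{equation}
For fixed $G_j$, both $\hat F$ and $\nabla\hat Q$ depend continuously on the values and gradients of the $w_j$. The next lemma, proved in Appendix~\ref{app:cascade}, removes the effect of loading.

\begin{lemma}
\label{l:cascade}
Multiply the co-contents of gate number $i$ by $\zeta^i$, and those of the output branches by $\zeta^{\ell+1}$. As $\zeta\downarrow0$, we have $F\to\hat F$ and $\zeta^{-\ell-1}\nabla Q\to\nabla\hat Q$, uniformly on compact sets.
\end{lemma}

\subsection{Approximation with derivatives}
\label{sec:C1}

In view of \eqref{gradhat}, we need gates that approximate gradients as well as values. We obtain them by averaging translates of the min-max approximation of \cite[Lemma~22]{WSN}.

\begin{lemma}
\label{l:C1}
Let $\phi$ be smooth on an open convex set $U\subseteq\R^D$, and suppose that $\nabla\phi$ is a probability vector at every point. On each compact set $\calC\subset U$, the function $\phi$ is a limit in the $C^1$ norm of compositions of gates \eqref{gates}.
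\end{lemma}

\begin{proof}
Choose a mollifier $\varrho$ with support so small that $\calC':=\calC-\operatorname{supp}\varrho$ lies in $U$ and $\phi*\varrho$ is close to $\phi$ in $C^1(\calC)$. By convexity of $U$, the function $\phi$ satisfies \eqref{cone} on $U$. If $a$ ranges over a finite $\delta$-net of $\calC'$, it follows that
\[
\phi(u)\le\min_a\max_i\big(\phi(a)+u_i-a_i\big)\le\phi(u)+2\delta\qquad\text{for }u\in\calC'.
\]
So a composition $w$ of gates can be made uniformly as close to $\phi$ on $\calC'$ as we like. Then $(w-\phi)*\varrho$ and its gradient $(w-\phi)*\nabla\varrho$ are small on $\calC$. Since $w$ is smooth, $w*\varrho$ is a limit in $C^1(\calC)$ of finite convex combinations of translates of $w$. Each of these is a composition of gates.
\end{proof}

\subsection{Proof of Theorem~\ref{t:landscape}}
\label{sec:prooflandscape}

The idea is to write the output current as a sum of many small saturating currents, one for each of its level sets. We treat each output separately, with shared dividers, and drop the index $o$.

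Shift invariance gives $\partial I/\partial y=-\sum_i\partial I/\partial x_i>0$. Hence the equation $I(\xi;x,\phi_s)=s$ defines a function $\phi_s(\xi,x)$ that is smooth in $(s,\xi,x)$. Its gradient in $x$ is a probability vector, and $\phi_0=f$. Let $\bar I$ exceed $|I|$ for $\xi\in B$ and $|z|\le R$. Let $s_1,\dots,s_J$ be the midpoints of $J$ equal subintervals of $[-\bar I,\bar I]$. Give $J$ output branches the co-content
\[
G(v)=\frac{\bar I}{J^3}\ln\cosh(J^2v),\qquad\text{so that}\qquad G'(v)=\frac{\bar I}{J}\tanh(J^2v),
\]
and suppose for the moment that $w_j=\phi_{s_j}$.

For $\xi\in B$ and $|x|\le R$, consecutive values $\phi_{s_j}$ are at least $2c_0/J$ apart, where $c_0>0$ does not depend on $J$. So for any $y$, all but at most one of them are at distance at least $c_0/J$ from $y$. For these $j$, the difference $\tanh(J^2(y-\phi_{s_j}))-\sign(I-s_j)$ tends to zero uniformly. Consequently, for every continuous function $a$,
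\begin{equation}
\label{riemann}
\sum_{j=1}^JG'(y-\phi_{s_j})\,a(s_j,\xi,x)\;\longrightarrow\;\frac12\int_{-\bar I}^{\bar I}\sign\big(I(\xi;x,y)-s\big)\,a(s,\xi,x)\,ds
\end{equation}
as $J\to\infty$, uniformly in $\xi\in B$, $|x|\le R$ and $y\in\R$. For $a=1$ the limit is $I$ clipped to $[-\bar I,\bar I]$, so $\hat F\to f$ uniformly. Now take $a=-\nabla_\xi\phi_s$, and apply \eqref{riemann} at $y$ and at $\hat F$. By \eqref{gradhat},
\[
\nabla_\xi\hat Q\;\longrightarrow\;-\int_0^{I(\xi;x,y)}\nabla_\xi\phi_s\,ds=\int_f^y\nabla_\xi I(\xi;x,y')\,dy'=\nabla_\xi q
\]
uniformly for $\xi\in B$ and $|z|\le R$. The first equality is the substitution $s=I(\xi;x,y')$. The second follows from $q=\int_f^yI\,dy'$ and $I(\xi;x,f)=0$. Fix $J$ large.

It remains to approximate each $\phi=\phi_{s_j}$ by gates. Choose $r>0$ with $\ones+rB\subseteq[\frac12,\frac32]^d$, and a compact box $B'\subset\Omega$ with $B$ in its interior. By \eqref{divider}, $(u_k^+-u_k^-)/V=2/(3+2r\xi_k)$. Choose a smooth map $\vartheta:\R^d\to B'$ with bounded derivative that inverts this relation for $\xi$ near $B$. It does not depend on $V$. For $\mu\in(0,1)$ define
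\[
\tilde\phi(x,u^+,u^-):=(1-\mu)\,\phi\Big(\vartheta\Big(\frac{u^+-u^-}{V}\Big),x\Big)+\frac{\mu}{2d}\sum_{k=1}^d(u_k^++u_k^-).
\]
The partial derivatives of $\tilde\phi$ sum to one. On the convex set $\{|x|<R+1\}$, those with respect to $x$ are positive, and those with respect to $u_k^\pm$ equal $\mu/(2d)+O(1/V)$. So Lemma~\ref{l:C1} applies when $V$ is large. At the divider values, $\tilde\phi=(1-\mu)\phi(\xi,x)+\mu x_1$.

Choose $\mu$ small, then one $V$ large enough for all levels and outputs, and then the gates. The values and $\xi$-gradients of the $w_j$ are now as close as we like to those of the $\phi_{s_j}$. Lemma~\ref{l:cascade} gives \eqref{realize} for small $\zeta$, with $c=r\zeta^{-\ell-1}$. \qed

\subsection{Preparation for the sufficiency proofs}
\label{sec:prep}

Both sufficiency proofs use landscapes of the form
\begin{equation}
\label{form}
q_o=\tfrac12\kappa(\xi)\,\big(y_o-f_o(\xi,x)\big)^2+p_o(\xi;x,y_o),
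\end{equation}
with all functions smooth. Here $\kappa>0$, and $f$ is shift-equivariant in $x$ with $\partial f_o/\partial x_i\ge\mu>0$. The term $p_o$ is shift-invariant, vanishes for $y_o$ near $f_o$, and has a derivative $\partial p_o/\partial y_o$ that is bounded in $y_o$. Differentiating shows that \eqref{form} is admissible whenever
\begin{equation}
\label{criterion}
\Big|\frac{\partial^2p_o}{\partial x_i\,\partial y_o}\Big|<\mu\kappa\qquad\text{for all }i,o.
\end{equation}
The output maps come from the following lemma, proved in Appendix~\ref{app:readout}.

\begin{lemma}
\label{l:readout}
Let $\calS\subset\R^D$ be bounded and nonempty. For each $s\in\calS$, let $f^s$ be a topical function with $|f^s(x)|\le M$ for $|x|\le R$. For all $\alpha>0$ and $\eta\in(0,1]$ there are $\mu>0$ and a smooth map $f(s,x)$ on $\R^D\times\R^n$, shift-equivariant in $x$, such that $\mu\le\partial f_o/\partial x_i\le1$ and the following hold on $\{|x|\le R\}$:
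\begin{enumerate}[label=\roman*)]
\item $|f|\le M+1$, and $\partial f/\partial s$ is bounded;
\item for each $s\in\calS$, the function $f(s,\cdot)$ is within $\eta$ of a convex combination of functions $f^{s'}$ with $s'\in\calS$ and $|s'-s|<\alpha$.
\end{enumerate}
\end{lemma}

For Sections~\ref{sec:one} and \ref{sec:small}, fix $T,R,\eps$ and a rule $A$ satisfying \ref{C1}--\ref{C3}. Both $A$ and every learner ignore shifts of a sample and commute with shifts of the test input. After doubling $R$, we may therefore assume that all samples and test inputs have $x_1=0$ and norm at most $R$. Landscapes are specified for $x_1=0$ and extended by shift invariance. Let $M$ bound $|A[h](x)|$ for such histories of length at most $T$ and all $|x|\le R$, and put $E:=R+M+1$.

\section{Sufficiency with one step per sample}
\label{sec:one}

The network will store its samples in parameters that we call \emph{fuses}, because each is meant to be written once. The number of written fuses serves as a clock that records the order. A sample with a small error may write a fuse only partly and spoil it for later use. We overcome this with $T$ nested error thresholds. Section~\ref{sec:records} shows that the fuses determine the history up to unimportant samples, and Section~\ref{sec:proofmain} completes the proof.

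\subsection{Fuses and records}
\label{sec:records}

Fix $\eta\in(0,1]$, and choose three finite families of smooth functions with values in $[0,1]$.
\begin{itemize}
\item \emph{Thresholds.} Let $\eta_l=\eta(l+1)/(T+1)$ for $0\le l\le T$. For $l\in[T]$, the function $\rho_l(e)$ is $0$ for $|e|\le\eta_{l-1}$ and $1$ for $|e|\ge\eta_l$.
\item \emph{Cells.} The functions $\psi_a(x,\hat y,e)$ on $\R^n\times\R^m\times\R$ have supports of diameter at most $\eta$. At each point with $|x|\le R$, $|\hat y|\le M+1$ and $|e|\le E$, one of them equals $1$.
\item \emph{Windows.} Let $N_0$ be the number of triples $(a,o,l)$ with $o\in[m]$ and $l\in[T]$. For $0\le j\le20N_0T$, the function $\chi_j(\tau)$ is $1$ for $|\tau-j/10|\le1/20$ and $0$ for $|\tau-j/10|\ge1/10$.
\end{itemize}
An \emph{event} is a tuple $(\tau,x,\hat y,y)$ consisting of a clock value $\tau$, a sample $(x,y)$ and a prediction $\hat y$ with $|\hat y|\le M+1$. Its error is $e=y-\hat y$. A \emph{fuse} is an index $k=(j,a,o,l)$, and $d$ is the number of fuses. An event \emph{triggers} $k$ if
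\[
\varphi_k:=\chi_j(\tau)\,\psi_a(x,\hat y,e_o)\,\rho_l(e_o)
\]
is positive. Each event triggers at most $2N_0$ fuses.

\begin{definition}
\label{d:record}
A \emph{record} is a list of at most $T$ events, together with a state $s\in[0,1]^d$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $|e^t|\ge\eta$, then $\tau^{t'}\ge\tau^t+0.9$ for all $t'>t$;
\item if $|e^t_o|\ge\eta$, then event $t$ triggers a fuse $k$ with output index $o$ and $s_k=1$;
\item if $s_k>0$, then some event of the list triggers $k$.
\end{enumerate}
Its \emph{reduced history} consists of the samples of the events with $|e^t|\ge2\eta$.
\end{definition}

This definition does not refer to an output map, so we can use it to construct one.

\begin{lemma}
\label{l:match}
Suppose that two records have states with $|s-s'|<1$. Then the reduced history of the second is, sample by sample, within $5\eta$ of a subsequence of the samples of the first. This subsequence contains every sample with $|e^t|\ge3\eta$.
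\end{lemma}

\begin{proof}
Call two events, one from each record, \emph{partners} if both have $|e|\ge\eta$ and their clock values differ by less than $1/5$. By (a), each event has at most one partner, and the partner relation preserves order.

Suppose that an event of either record has $|e_o|\ge2\eta$. By (b), it triggers a fuse with output index $o$ and state $1$. In the other record this fuse has positive state, so by (c) it is triggered there too. The two triggering events lie in the same window and the same cell. Hence they are partners, and their values of $x$, $\hat y$ and $e_o$ differ by at most $\eta$.

In particular, every event of the second record with $|e|\ge2\eta$ has a partner. Take the subsequence formed by these partners. An event of the first record with $|e|\ge3\eta$ has a partner with $|e|\ge2\eta$, so it belongs to the subsequence. In each of these pairs, the values of $e_o$ differ by at most $\eta$ if one of them has modulus at least $2\eta$, and by at most $4\eta$ otherwise. So the labels $y=\hat y+e$ differ by at most $5\eta$.
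\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\label{sec:proofmain}

Let $\calS$ be the set of states of records. For each $s\in\calS$ choose one record with that state, and let $f^s$ be the predictor that $A$ assigns to its reduced history. Let $f(s,x)$ be given by Lemma~\ref{l:readout} with $\alpha=1$.

Choose a smooth nondecreasing function $\nu$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. Choose a smooth function $\beta$ with $0\le\beta'\le1$, such that $\beta'=1$ on $[-1,1]$ and $\beta'=0$ outside $[-2,2]$. Then $\beta$ is bounded. For $\xi\in\R^d$ and a sample $(x,y)$, put
\[
s_k=\nu(\xi_k),\qquad\tau=\sum_ks_k,\qquad\hat y=f(s,x).
\]
This defines an event, and hence $e$ and the numbers $\varphi_k$. For small $\sigma>0$ consider
\[
q=\frac{C\sigma}{2}\|e\|^2-\sigma\sum_k\beta(\xi_k/\sigma)\,\varphi_k .
\]
Grouping the fuses by output index puts $q$ in the form \eqref{form}. The mixed derivatives in \eqref{criterion} are $O(\sigma)$, so $q$ is admissible for a constant $C$ that does not depend on $\sigma$. Moreover,
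\begin{equation}
\label{fusegrad}
-\frac{\partial q}{\partial\xi_k}=\beta'(\xi_k/\sigma)\,\varphi_k+\nu'(\xi_k)\,O(\sigma),
\end{equation}
where the second term collects the dependence through $s_k$. The implied constants do not depend on $\sigma$ or on the sample.

Apply Theorem~\ref{t:landscape} with $B=[-1,T+2]^d$ and $\eps_0=\sigma/T$. Run \eqref{step} with $K=1$ from $\xi=0$ on a history $h$ of length $T$. Let event $t$ be the event defined by $z^t$ and the parameter just before step $t$. For small $\sigma$, equation \eqref{fusegrad} has three consequences.
\begin{enumerate}[label=\arabic*)]
\item Each step changes each $\xi_k$ by an amount between $-O(\sigma)$ and $1+O(\sigma)$. In particular, the projection is never active.
\item A fuse that has not yet been triggered has $|\xi_k|\le T\eps_0=\sigma$, and so $s_k=0$. This follows by induction over the steps, because $\nu'=0$ on $[-\sigma,\sigma]$.
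\item If such a fuse has $\varphi_k=1$ at some step, then $\xi_k$ jumps to $1+O(\sigma)$. By 1), $s_k=1$ from then on.
\end{enumerate}

We claim that the first $t$ events and the state after step $t$ form a record, for every $t$. Property (c) follows from 2), and it implies $0\le\tau\le2N_0T$. Since $\eta_t\le\eta$, properties (a) and (b) follow from this statement:
\begin{quote}
If $|e_o^t|\ge\eta_t$, then a previously untriggered fuse with output index $o$ has $\varphi_k=1$ at step $t$, and $\tau^{t'}\ge\tau^t+0.9$ for all $t'>t$.
\end{quote}
We prove it by induction on $t$. Choose a window $j$ and a cell $a$ that equal $1$ at event $t$, and let $k=(j,a,o,t)$. Then $\varphi_k=1$. Consider an earlier step $i<t$. If $|e^i|\ge\eta_i$, then $\tau^i\le\tau^t-0.9$ by induction, so $\chi_j(\tau^i)=0$. Otherwise $|e^i|<\eta_i\le\eta_{t-1}$, so $\rho_t(e_o^i)=0$. Thus $k$ has not been triggered before. By 3), its state passes from $0$ to $1$ and stays there. By 1), the other states decrease by $O(\sigma)$ in total. For small $\sigma$ this proves the statement and the claim.

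It remains to compare the predictions with $A$. Let $\omega(\delta)$ be the supremum of $|A[h'](x)-A[h](x)|$ over all histories and test inputs under consideration, where $h'$ arises from $h$ by deleting some samples with $|y^i-A[h_{i-1}](x^i)|\le\delta$ and moving the others by at most $\delta$. Deleting from last to first and using \ref{C3} gives $\omega(0)=0$. There are finitely many deletion patterns, so compactness and continuity give $\omega(\delta)\to0$ as $\delta\to0$.

Let $\Delta_t$ be the largest difference, over the test inputs, between $A[h_t]$ and the function $f(s,\cdot)$ after step $t$. By Lemmas~\ref{l:readout} and \ref{l:match}, this function is within $\eta$ of a convex combination of predictors $A[h']$. Each $h'$ arises from $h_t$ by moving samples by at most $5\eta$ and deleting samples with $|e^i|<3\eta$. A deleted sample has $|y^i-A[h_{i-1}](x^i)|\le3\eta+\Delta_{i-1}$. Therefore
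\[
\Delta_0\le\eta,\qquad\Delta_t\le\eta+\omega\Big(5\eta+\max_{i<t}\Delta_i\Big).
\]
The function $\omega$ does not depend on $\eta$. Hence $\max_{t\le T}\Delta_t\le\eps/2$ for all histories once $\eta$ is small. Taking $\sigma\le\eps/2$ as well, we obtain \eqref{goal} from \eqref{realize}. \qed

\section{Sufficiency with small steps}
\label{sec:small}

Let $m=1$, and assume \ref{C4} in addition. A fuse relies on one step jumping far past the region where its gradient is nonzero, so small steps need a different memory. We will let a clock run at a speed equal to the squared error, and integrate the samples over successive windows of the clock. The landscape shrinks exponentially as the clock advances, which freezes each window before the output map reads it.

A sample with a small error is then stored only for part of its presentation. Section~\ref{sec:weighted} extends $A$ to such fractional samples, Section~\ref{sec:tape} constructs the output map, and Section~\ref{sec:proofsmall} completes the proof.

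\subsection{Weighted histories}
\label{sec:weighted}

A \emph{weighted history} is a history $h$ of length $T$ with weights $b_1,\dots,b_T\in[0,1]$. Its \emph{polygon} is the path in $\R^{n+2}$ that starts at the origin and has the successive edges $b_i(1,z^i)$. We extend $A$ by systematic sampling \cite{Madow}. For $U\in[0,1)$, let $h^U$ be the subsequence of those $z^i$ for which the interval $[b_1+\dots+b_{i-1},\,b_1+\dots+b_i)$ meets $U+\mathbb Z$. Define the topical function
\[
\bar A:=\int_0^1A[h^U]\,dU .
\]
The following lemma is proved in Appendix~\ref{app:weighted}.

\begin{lemma}
\label{l:weighted}
\begin{enumerate}[label=\roman*)]
\item $\bar A(x)$ is continuous in the samples, the weights and $x$.
\item For each $\eta>0$ there is $\delta_0>0$ such that, if the polygons of two weighted histories have Hausdorff distance at most $\delta_0$, their functions $\bar A$ differ by at most $\eta$ on $\{|x|\le R\}$.
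\item Suppose that $b_i=0$ for $i>t$, and that each $i<t$ has $b_i=1$ or $y^i=A[h_{i-1}](x^i)$. Then $\bar A=(1-b_t)A[h_{t-1}]+b_tA[h_t]$.
\end{enumerate}
\end{lemma}

\subsection{The output map}
\label{sec:tape}

Fix $\eta\in(0,1]$. Choose a smooth $\rho:\R\to[0,1]$ with $\rho(e)=0$ for $|e|\le\eta/2$ and $\rho(e)=1$ for $|e|\ge\eta$. Put $C=4(R+1)/\eta^2$ and $\delta=\delta_0/(10C+1)$. Choose an integer $J\ge TE^2/\delta$ and smooth functions $\chi_j,\nu_j:\R\to[0,1]$, for $0\le j\le J$, as follows. The function $\chi_j$ is supported in $[(j-1)\delta,(j+1)\delta]$, and $\sum_j\chi_j=1$ on $[0,J\delta]$. The function $\nu_j(\tau)$ is $0$ for $\tau\le(j+2)\delta$ and $1$ for $\tau\ge(j+3)\delta$.

A \emph{run} consists of a history of length $T$, a stopping time $t_0\in[0,T]$, and an arbitrary measurable signal $e:[0,t_0]\to[-E,E]$. Write $z(t)=z^i$ for $t\in[i-1,i)$, and define
\begin{equation}
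\label{run}
\bar\tau(t)=\int_0^te^2,\qquad\Gamma(t)=\int_0^t\rho(e)\,(1,z),\qquad\bar s_j=\int_0^{t_0}\chi_j(\bar\tau)\,d\Gamma,\qquad\bar v_j=\nu_j(\bar\tau(t_0))\,\bar s_j .
\end{equation}
The curve $\Gamma$ traces the polygon of a weighted history, in which $b_i$ is the integral of $\rho(e)$ over $[i-1,i]\cap[0,t_0]$. So each run has a predictor $\bar A$.

We show that $\bar v=(\bar v_0,\dots,\bar v_J)$ nearly determines this predictor. Since $\rho(e)\le4e^2/\eta^2$, the point $\Gamma$ is a $C$-Lipschitz function of $\bar\tau$. The partial sum $\bar v_0+\dots+\bar v_j$ is the integral against $d\Gamma$ of a function of $\bar\tau$ with values in $[0,1]$. This function equals $1$ for $\bar\tau\le\min(j\delta,\bar\tau(t_0)-4\delta)$ and $0$ for $\bar\tau\ge(j+1)\delta$. Hence the partial sum is within $4C\delta$ of the point of $\Gamma$ with clock value $\min(j\delta,\bar\tau(t_0))$. The set of partial sums is therefore within Hausdorff distance $5C\delta$ of the polygon.

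Put $\alpha=\delta/(J+1)$. Two runs with $|\bar v-\bar v'|<\alpha$ have polygons within distance $(10C+1)\delta=\delta_0$, so their predictors differ by at most $\eta$. Apply Lemma~\ref{l:readout} to the set of all vectors $\bar v$, choosing one run for each. We obtain a map $f$ with
\begin{equation}
\label{decode}
|f(\bar v,x)-\bar A(x)|\le2\eta\qquad\text{for every run and all }|x|\le R.
\end{equation}

\subsection{Proof of Theorem~\ref{t:small}}
\label{sec:proofsmall}

Let $\Lambda$ be large. The parameter consists of a scalar $\xi_*>0$ and vectors $\xi_0,\dots,\xi_J\in\R^{n+2}$. Put
\[
\tau=-\frac{\ln\xi_*}{\Lambda},\qquad\sigma_j=\exp\big(-\Lambda(j+1)\delta\big),\qquad s_j=\frac{\xi_j}{\sigma_j},\qquad v_j=\nu_j(\tau)s_j,\qquad e=y-f(v,x).
\]
Let $B$ be the box given by $-1\le\tau\le TE^2+1$ and $|s_j|\le T(R+1)+1$. Let $\Omega$ be the open box obtained by relaxing these bounds by $1$. Choose a smooth, compactly supported $\psi$ with $\psi(z)=(1,z)$ for $|z|\le R$, and define
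\[
q=\frac\Lambda2\,\xi_*^2\,e^2-\rho(e)\sum_{j=0}^J\sigma_j^2\,\chi_j(\tau)\,s_j^\top\psi(z).
\]
Below, implied constants do not depend on $\Lambda$ or on the history. On the support of $\chi_j$ we have $\sigma_j\le\xi_*$. So the mixed derivatives in \eqref{criterion} are $O(\xi_*^2)$, while $\kappa=\Lambda\xi_*^2$. Thus $q$ is admissible for large $\Lambda$.

Regard $q$ as a function of $\xi_*$, $\tau$, $s$ and $v$ separately. Its derivatives in $\tau$ and $v$ are $O(\Lambda\xi_*^2)$, and $d\tau/d\xi_*=-1/(\Lambda\xi_*)$. By the chain rule,
\[
\frac{\partial q}{\partial\xi_*}=\Lambda\xi_*e^2+O(\xi_*),\qquad
\frac{\partial q}{\partial\xi_j}=-\sigma_j\,\rho(e)\chi_j(\tau)\,(1,z)+\nu_j(\tau)\,O\Big(\frac{\Lambda\xi_*^2}{\sigma_j}\Big).
\]
If $\nu_j(\tau)>0$, then $\tau>(j+2)\delta$, and so $\Lambda\xi_*^2/\sigma_j^2\le\Lambda\exp(-2\Lambda\delta)=O(1/\Lambda)$. This is the estimate that freezes a window before it is read.

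Apply Theorem~\ref{t:landscape} with $\eps_0$ smaller than $\eta$, than $\sigma_J/\Lambda$ and than the minimum of $\xi_*$ on $B$. Consider first the flow $\dot\xi=-c\,\nabla Q(\ones+r\xi;z(t))$ of the resulting network, started at $\xi_*=1$ and $\xi_j=0$. While it is in $B$,
\begin{equation}
\label{flow}
\dot\tau=e^2+O(1/\Lambda),\qquad\dot s_j=\chi_j(\tau)\,\rho(e)\,(1,z)+O(1/\Lambda).
\end{equation}
The signal $e(t)$ along this trajectory is bounded by $E$, so it defines a run for each stopping time $t_0$. Comparing \eqref{flow} with \eqref{run} shows that $\tau$, then $s$, and then $v$ are within $O(1/\Lambda)$ of $\bar\tau$, $\bar s$ and $\bar v$. For large $\Lambda$, all trajectories therefore stay in a compact subset of the interior of $B$. By \eqref{decode} and Lemma~\ref{l:readout}~i), we may also assume that
\begin{equation}
\label{track}
|f(v(t_0),x)-\bar A_{t_0}(x)|\le3\eta\qquad\text{for all }t_0\in[0,T]\text{ and }|x|\le R,
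\end{equation}
where $\bar A_{t_0}$ is the predictor of the run stopped at $t_0$.

We now have one network for each $\eta$. We claim that $\bar A_t-A[h_t]\to0$ as $\eta\to0$ for each integer $t\le T$, uniformly over histories and test inputs. For $t=0$ the difference is zero. For $t\ge1$, compactness allows us to consider a sequence $\eta\to0$ along which the histories and their weights at time $T$ converge, to $h$ and $b$ say. We show by induction on $t\in[T]$ that
\begin{equation}
\label{dichotomy}
b_t=1\qquad\text{or}\qquad y^t=A[h_{t-1}](x^t).
\end{equation}
Suppose that $b_t<1$. Far along the sequence there is then a time $t_0\in[t-1,t)$ with $\rho(e(t_0))<1$, and hence with $|e(t_0)|<\eta$. By \eqref{track}, $\bar A_{t_0}$ predicts sample $t$ within $4\eta$. Along a subsequence, the weight of sample $t$ in the run stopped at $t_0$ converges to some $b'\le b_t<1$. Lemma~\ref{l:weighted}~i) and iii) and the induction hypothesis give
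\[
(1-b')\big(y^t-A[h_{t-1}](x^t)\big)+b'\big(y^t-A[h_t](x^t)\big)=0.
\]
By \ref{C4}, the two errors do not have opposite signs. So the first is zero, which proves \eqref{dichotomy}.

By Lemma~\ref{l:weighted}, $\bar A_t$ now converges to $(1-b_t)A[h_{t-1}]+b_tA[h_t]$. In the first case of \eqref{dichotomy} this equals $A[h_t]$, and in the second case it does so by \ref{C3}. This proves the claim. Together with \eqref{track} and \eqref{realize}, it shows that for small $\eta$ the flow satisfies \eqref{goal} with $\eps/2$ in place of $\eps$.

Finally, put $\gamma_0=rc$. Apart from the projection, TCCL with $\gamma=\gamma_0/K$ is Euler's method with step $1/K$ for this flow. The vector field is Lipschitz on $B$, uniformly in the sample, and the trajectories stay away from the boundary. So the iterates converge to the flow as $K\to\infty$, uniformly over histories, and the projection is inactive for large $K$. Then \eqref{goal} and $\gamma L\le1$ hold for all sufficiently large $K$. \qed

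\section{Networks of polynomial size}
\label{sec:efficient}

The preceding constructions cover the sample space by small cells and give no useful bound on size. For Boolean data, a direct construction is efficient. We present $a\in\{-1,1\}^N$ in the dual-rail form $x(a)=(0,a,-a)$, as in \cite{Kendall}, and use labels $y\in\{-1,1\}$. On this finite set of samples, the conditions of Section~\ref{sec:results} do not restrict the behavior that can be approximated.

\begin{theorem}
\label{t:efficient}
Let $N,T\ge1$ and $\eps\in(0,1)$. For $0\le t\le T$, let $C_t$ be a Boolean circuit that maps $t$ samples and a test point $a$ to $\{-1,1\}$. Suppose that these circuits have $S$ gates in total, each a NOT or a two-input AND or OR. There are a network with $O(S+NT)$ branches, an initial parameter and $\gamma_0>0$ such that, for every $K\ge1$ and $\gamma=\gamma_0/K$,
\[
|F(\theta[h],x(a))-C_t(h,a)|\le\eps
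\]
for all $a$ and all Boolean histories $h$ of length $t\le T$. The trainable branches are $(N+1)T+1$ linear resistors, and the implied constant is absolute.
\end{theorem}

A polynomial-time learning algorithm has circuits $C_t$ of polynomial size, once its random bits have been drawn and fixed. So TCCL on a correspondingly drawn network of polynomial size achieves the same classification error from the same samples. For example, it can learn parities by Gaussian elimination. Hidden nodes are essential for this. Without them, the sign of $F(\theta,x(a))$ is determined by a sum of branch currents at output potential zero, and is therefore a linear threshold function of $a$.

\begin{proof}[Proof of Theorem~\ref{t:efficient}]
The prediction reaches the output through a weak linear resistor. The memory is written through rectifying branches that conduct only when the output is clamped to $\pm1$.

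The parameter $\xi$ consists of a clock $\tau\in[-1,T+1]$ and numbers $\sigma s_{t,i}$ with $s_{t,i}\in[-1,2]$, for $t\in[T]$ and $i\in[N+1]$. Here $\sigma\in(0,1)$ is small, and initially $\xi=0$. Put $\theta=\ones+r\xi$ and $V=45/(r\sigma)$ in \eqref{divider}. Since $x_1=0$, the values $u_k^\mp\pm V/3$ converge in $C^1$ to $\pm10\,\xi_k/\sigma$ as $r\to0$. An averaging gate with the ground $x_1$ multiplies a value by any factor in $(0,1]$ and adds any constant. So every affine function of one $\xi_k$ with slope at most $10/\sigma$ in modulus costs $O(1)$ branches, up to an arbitrarily small $C^1$ error.

We first describe the gates with exact minima and maxima. With $a_{N+1}:=1$, define
\[
g_0=\frac{T+2-\tau}{T+4},\qquad
g_{t,i}=\min\Big\{\frac12-\frac{s_{t,i}}8,\;10(\tau-t+1)+1,\;10(t-\tau)-1,\;a_i\Big\}.
\]
All of these are less than $1$, and their negatives are available as maxima of negated terms. Move the negations in $C_t$ to its inputs, which at most doubles its size. Let $\tilde C_t$ be the result of replacing AND by minimum, OR by maximum, and bit $i$ of sample $t'$ by $10(s_{t',i}-\frac12)$, where bit $N+1$ is the label. Define
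\[
w=\Big(1-\frac\eps2\Big)\,P_{[-1,1]}\Big(\max_{0\le t\le T}\min\big\{\tilde C_t,\;2-10(\tau-t),\;2+10(\tau-t)\big\}\Big).
\]
Now replace each minimum and maximum, including the two in $P_{[-1,1]}$, by a gate \eqref{gates} with equal weights and parameter $\lambda$.

Let $H(v)=\lambda^{-1}\ln(1+e^{\lambda v})+v^2/\lambda$, which satisfies Assumption~\ref{as:G}. The output has one branch with co-content $\frac12\kappa(y-w)^2$, where $\kappa>0$ is small. For each function $g$ above, it has an upper and a lower branch with co-contents
\[
\frac{4c_g}{\eps}H\Big(y-1+\frac{\eps g}4\Big)\qquad\text{and}\qquad\frac{4c_g}{\eps}H\Big(-y-1+\frac{\eps g}4\Big).
\]
Here $c_g=T+4$ for $g=g_0$, and $c_g=8\sigma^2$ otherwise. We omit the lower branch for $g_{t,N+1}$. This cascade has $O(S+NT)$ branches.

Let $\lambda\to\infty$ with $\sigma$ and $\kappa$ fixed. The gate values converge uniformly, and their partial derivatives in $\xi$ are bounded by $10/\sigma$. On bounded sets, $H'$ takes values in $[0,1]$ up to $o(1)$, and away from zero it converges to the unit step. For $|y|\le1-\eps/3$, the currents in all upper and lower branches tend to zero. Hence $\hat F-w\to0$, and the free state contributes $o(1)$ to \eqref{gradhat}. In the clamped state, the linear branch contributes $O(\kappa/\sigma)$. For $y=1$, each upper branch contributes $c_gH'(\eps g/4)\nabla_\xi g$ and each lower branch $o(1)$. For $y=-1$ the roles are exchanged.

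The gradient of the smoothed $g_{t,i}$ is a convex combination of the gradients of its four terms, and its first term lies in $[\frac14,\frac58]$. It follows that
\begin{equation}
\label{rates}
-\frac{\partial\hat Q}{\partial\tau}=1+O(NT\sigma^2)+O(\kappa/\sigma)+o(1),\qquad
-\frac1\sigma\frac{\partial\hat Q}{\partial(\sigma s_{t,i})}=\pi_{t,i}+O(\kappa/\sigma^2)+o(1),
\end{equation}
with numbers $\pi_{t,i}\in[0,1]$ that satisfy:
\begin{itemize}
\item $\pi_{t,i}=1$ if bit $i$ of the presented sample is $1$ and $-1.02\le\tau-t\le-0.18$;
\item $\pi_{t,i}=0$ if that bit is $-1$, or $\tau-t\le-1.12$, or $\tau-t\ge-0.08$.
\end{itemize}
Choose $\sigma$, $\kappa$, $1/\lambda$, $r$ and the scale $\zeta$ of Lemma~\ref{l:cascade} small, in this order, and put $\gamma_0=r^2\zeta^{-\ell-1}$. By \eqref{rates}, each TCCL step with $\gamma=\gamma_0/K$ then adds $1/K$ to $\tau$ and $\pi_{t,i}/K$ to $s_{t,i}$, up to errors of at most $1/(100TK)$.

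Let each step last $1/K$ units of time. Then $\tau$ stays within $0.01$ of the elapsed time. Sample $t$ is presented during $[t-1,t)$, and at least $0.8K$ of its steps begin in $[t-1,t-0.2]$. Other samples can have $\pi_{t,i}>0$ only in steps that begin in $(t-1.13,t-1)$, and there are at most $0.13K$ of these. So $-0.01\le s_{t,i}\le1.14$ throughout, and the projection is never active. From time $t$ on, $s_{t,i}\ge0.79$ if bit $i$ of sample $t$ was $1$, and $s_{t,i}\le0.14$ otherwise.

At time $t$, every input of $\tilde C_t$ thus has the correct sign and modulus at least $1$, and the same holds for its unsmoothed output. The clock terms in $w$ select the index $t$. Hence the unsmoothed $w$ equals $(1-\eps/2)\,C_t(h,a)$. The errors due to $\lambda$, $r$ and $\zeta$ can be made smaller than $\eps/2$ in total.
\end{proof}

\section{Conclusions and discussion}
\label{sec:conclusions}

We have characterized the learning rules that TCCL can implement in networks of monotone one-ports. The predictors must be topical, the rule must ignore shifts of a sample, and it must ignore samples that it already predicts correctly. These conditions suffice (Thm.~\ref{t:main}). With one output and small steps, the only further condition is the absence of overshoot (Thm.~\ref{t:small}). In particular, one network can learn all topical targets in a given range (Cor.~\ref{c:universal}), and networks of polynomial size match all efficient learners on Boolean data (Thm.~\ref{t:efficient}).

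The characterization also limits what a general theory of TCCL can prove. Suppose that a property of the predictions holds for every learner and is preserved under locally uniform limits. Then it holds for every rule satisfying \ref{C1}--\ref{C3}. Example~\ref{ex:rules} shows that even small steps need not reduce the error on the current sample. Guarantees for networks with hidden nodes must therefore use more than Assumption~\ref{as:G}, for instance the architecture, the devices or the initialization.

The results have three limitations. First, they are existence theorems. The rule is built into the network and its initial parameters, and nothing is claimed about randomly wired circuits. Second, the constructions use large voltage offsets, sharp nonlinearities and widely separated conductance scales. Theorem~\ref{t:efficient} bounds the number of branches, but not these quantities or the precision of the voltage measurements. Third, the network depends on the horizon $T$.

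Several questions remain open. With several outputs the error can change direction without vanishing, and we do not know what replaces \ref{C4} for small steps. For one output and the intermediate range $1<\gamma L<2$, the realizable class lies between those of Theorems~\ref{t:main} and \ref{t:small}, and we have not determined it. It would also be useful to know which rules survive a bound on the conductance ratios, and how the answer changes when non-monotone elements \cite{Lipka} are admitted.

\appendix

\section{Proof of Lemma~\ref{l:cascade}}
\label{app:cascade}

Clamp the outputs, write Kirchhoff's current law at each hidden node, and divide the equation of gate $i$ by $\zeta^i$. Every branch at this gate has a factor $\zeta^{i'}$ with $i'\ge i$. So the resulting system is smooth in the potentials and in $(\zeta,\theta,x,y)$, including at $\zeta=0$. At $\zeta=0$, its unique solution is given by \eqref{divider} and \eqref{gates}. There its Jacobian with respect to the hidden potentials is block triangular, with positive definite diagonal blocks.

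By the implicit function theorem and compactness, for small $|\zeta|$ the system has a solution that is smooth in $(\zeta,\theta,x,y)$ near the given compact set. For $\zeta>0$ it is the clamped state, by uniqueness. The $o$-th entry of $\zeta^{-\ell-1}\partial W/\partial y$ is the sum of $G_j'(y_o-\tilde w_j)$ over the branches at output $o$, where $\tilde w_j$ is the actual gate potential. Hence $\zeta^{-\ell-1}\partial W/\partial y\to\partial\hat W/\partial y$ in $C^1$ on compact sets. The same argument, with the equations of the free outputs appended as a last block, gives $F\to\hat F$.

Since $\partial W/\partial y=0$ at $y=F$,
\[
\nabla Q=\frac{\partial W}{\partial\theta}(\theta,x,y)-\frac{\partial W}{\partial\theta}(\theta,x,F)=\int_0^1\frac{\partial^2W}{\partial\theta\,\partial y^\top}\big(\theta,x,F+s(y-F)\big)\,(y-F)\,ds.
\]
The same identity holds for $\hat Q$, $\hat W$ and $\hat F$. Multiplying by $\zeta^{-\ell-1}$ and letting $\zeta\downarrow0$ completes the proof. \qed

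\section{Proof of Lemma~\ref{l:readout}}
\label{app:readout}

Cover the closure of $\calS$ by finitely many open balls of radius $\alpha$ with centers $s^1,\dots,s^J\in\calS$. Take a smooth partition of unity $\pi_0,\dots,\pi_J$ on $\R^D$ such that $\pi_j$ has compact support in the $j$-th ball for $j\ge1$, and $\pi_0=0$ on $\calS$. Put $s^0:=s^1$. By \eqref{cone}, topical functions are $1$-Lipschitz, so mollifying $f^{s^j}$ gives a smooth topical function $g^j$ within $\eta/2$ of it. Define
\[
f(s,x):=(1-n\mu)\sum_{j=0}^J\pi_j(s)\,g^j(x)+\mu\Big(\sum_{i=1}^nx_i\Big)\ones .
\]
This map is topical in $x$ with partial derivatives in $[\mu,1]$, provided that $n\mu<1$. For small $\mu$ it is within $\eta$ of $\sum_j\pi_j(s)f^{s^j}(x)$ on $\{|x|\le R\}$. The $\pi_j$ have bounded derivatives, so i) and ii) follow. \qed

\section{Proof of Lemma~\ref{l:weighted}}
\label{app:weighted}

For each set of indices, the measure of the set of $U$ that select exactly these indices is continuous in the weights. Thus $\bar A(x)$ is a finite sum of products of continuous functions, which proves i).

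View the polygon as the graph of a piecewise linear function of its first coordinate. A half-open interval of length at most one contains at most one point of $U+\mathbb Z$. So $h^U$ is the list of right derivatives of this function at those points $U,U+1,\dots$ that are smaller than $b_1+\dots+b_T$. Hence $\bar A$ depends only on the polygon. If ii) failed, compactness would give two convergent sequences of weighted histories whose limits have the same polygon but, by i), different predictors. This is a contradiction.

In iii), every sample with weight one is selected, and $z^t$ is selected with probability $b_t$. So $h^U$ arises from $h_t$ with probability $b_t$, and from $h_{t-1}$ otherwise, by deleting correctly predicted samples with index less than $t$. Deleting them from last to first does not change the predictor, by \ref{C3}. \qed

\end{document}
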